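\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{A Tropical Optimisation Problem with a Nonlinear Objective Function, Linear Constraints and Variables on Several Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimisation of the max-plus function $\bm{x}^{-}\bm{A}\bm{x}$ subject to $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$, which Krivulin solved for continuous variables. We allow each variable either to remain continuous or to be confined to the multiples of its own period. A set of periods is called admissible if each period is incomparable, under divisibility, with at most one other. For admissible periods, we determine the exact minimum and represent all solutions by an operator that generalises the Kleene star. The minimum and the operator are computed in polynomial time. When the periods divide one another, the number of arithmetic operations is polynomial in the dimension alone. The main preliminary result is a polynomial solution to a linear inequality with two arbitrary periods and any number of variables. We also show that admissibility is a sharp condition: the problem is NP-hard for both divisibility patterns of three periods that violate it. Two numerical examples are included.
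\end{abstract}

\section{Introduction}

Tropical optimisation supplies complete solutions to many minimax problems of project scheduling. A basic result of this kind is due to Krivulin \cite{K13}. It gives the minimum $\theta$ of $\bm{x}^{-}\bm{A}\bm{x}$ under the constraints $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$, and describes the optimal vectors as $\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}\bm{u}$ with $\bm{u}\geq\bm{g}$.

The result presumes that an activity may start at any moment. In practice, starts are often tied to shifts, departures or working days, and different activities follow different cycles. The feasible set is then no longer tropically convex, and both the minimum and the solution set change.

In this paper, we extend the theorem of \cite{K13} to problems in which any of the variables may be subject to a condition $x_{i}\in\delta_{i}\Z$. Theorem~\ref{T-main} solves the problem completely, in polynomial time, whenever each period is incomparable under divisibility with at most one other period. This covers mixed-integer problems, chains of periods of any length, two arbitrary periods, and chains of such pairs. If no periods are present, we recover the theorem of \cite{K13} over the reals. Theorem~\ref{T-hard} shows that the condition on the periods cannot be relaxed unless $\mathrm{P}=\mathrm{NP}$.

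We follow \cite{K13} in reducing the problem to a linear inequality with a parameter. The difficulty lies in the inequality itself. With two incomparable periods, alternately propagating the constraints and rounding may take exponentially many steps. We replace this iteration by a recursion over a compressed description of the time axis, in which at most $n$ branches survive at each depth. To the best of our knowledge, the polynomial solvability with two periods and the hardness with three are new even for the question of feasibility.

The paper is organised as follows. Section~\ref{S-overview} reviews related problems, and Section~\ref{S-prelim} collects notation and auxiliary facts. Section~\ref{S-ineq} solves the linear inequality on grids. Section~\ref{S-opt} presents the main result, its particular cases, the proof of sharpness, and examples.

\section{Tropical optimisation problems}\label{S-overview}

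\subsection{Continuous variables}

The solution in \cite{K13} was later extended to upper bounds on $\bm{x}$ \cite{K14}, to the objective function
\begin{equation}\label{E-ext}
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r
\end{equation}
in \cite{K15}, and to both together in \cite{K17}. Over the reals, these problems are the case of Corollary~\ref{C-ext} in which no periods occur.

Other work treats two objectives \cite{K20}, or general two-sided constraints through mean-payoff games \cite{PSW}. The variables there are continuous too. We do not pursue these two directions.

\subsection{Discrete variables}

Integer solutions of max-plus inequalities and tropical integer programs are studied in \cite{BM,B17}. Leiserson and Saxe \cite{LS} solve systems of difference constraints in which only some of the variables are integer. All of these problems involve a single period.

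The closest work on several periods is that of Pitchanathan, Cohen, Zinenko and Grosser \cite{PCZG}, who examine integer difference constraints with congruences. They show that feasibility is NP-hard when the moduli are unrestricted, and polynomial when the moduli form a divisibility chain. Their general algorithm is polynomial in the least common multiple of the moduli, and hence exponential in the length of the input already for two moduli. Divisibility chains also make simultaneous congruences with tolerances tractable \cite{DJK}.

Difference constraints on grids are monotone integer programs with two variables per inequality. Such programs are NP-hard \cite{Lag} and admit pseudo-polynomial algorithms \cite{HN}. Lenstra's theorem \cite{Len} applies when the number of variables is fixed, but not when only the number of periods is fixed.

\section{Preliminary definitions and results}\label{S-prelim}

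\subsection{Matrix algebra}

We work in the semifield $\R_{\max,+}$ on the set $\R\cup\{-\infty\}$, where $\oplus$ is the maximum and $\otimes$ is the usual addition. Products of matrices and vectors are tropical, while expressions in scalars are written in ordinary arithmetic. Thus $t\otimes\bm{x}$ has the components $t+x_{i}$, and
\[
\bm{x}^{-}\bm{A}\bm{x}=\max_{i,j}(a_{ij}+x_{j}-x_{i}).
\]
A vector is regular if all its components are finite. We write $\langle t\rangle$ for the vector whose components are all equal to $t$.

For a matrix $\bm{S}$ of order $n$, let $\tr\bm{S}=\max_{i}s_{ii}$ and
\[
\Tr(\bm{S})=\tr\bm{S}\oplus\cdots\oplus\tr\bm{S}^{n},
\qquad
\bm{S}^{\ast}=\bm{I}\oplus\bm{S}\oplus\cdots\oplus\bm{S}^{n-1}.
\]
We use the following standard facts (see \cite{K13}). The inequality $\bm{S}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{S})\leq0$. In that case, $\bm{S}^{k}\leq\bm{S}^{\ast}$ for all $k\geq0$, and $\bm{S}^{\ast}\bm{u}$ is the least solution with $\bm{x}\geq\bm{u}$.

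The spectral radius of $\bm{A}$ is $\max_{1\leq k\leq n}(\tr\bm{A}^{k})/k$. In this notation, the result to be extended reads as follows.

\begin{theorem}[\cite{K13}]\label{T-K}
Let $\bm{A}$ have a finite spectral radius, and let $\Tr(\bm{C})\leq0$. The minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over the regular solutions of $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$ is
\[
\mu=\mu(\bm{A},\bm{C})
=\max_{1\leq k\leq n}\ \max_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\ \frac{1}{k}\tr(\bm{A}\bm{C}^{i_{1}}\cdots\bm{A}\bm{C}^{i_{k}}).
\]
It is attained exactly at the vectors $((-\mu)\otimes\bm{A}\oplus\bm{C})^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{g}$.
\end{theorem}

\subsection{Grids and layers}

Each variable $x_{i}$ is either free, in which case we put $\Gamma_{i}=\R$, or has a rational period $\delta_{i}>0$ and ranges over the grid $\Gamma_{i}=\delta_{i}\Z$. Let $\Gamma=\Gamma_{1}\times\cdots\times\Gamma_{n}$. We denote by $\lceil t\rceil_{p}$ the least multiple of $p$ that is not below $t$, with $\lceil-\infty\rceil_{p}=-\infty$. This rounding acts on vectors and matrices entry-wise and distributes over $\oplus$.

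Two periods are incomparable if neither is an integer multiple of the other. The set of distinct periods is \emph{admissible} if each of them is incomparable with at most one other.

In an admissible set, incomparable periods $p<q$ are neighbours in the increasing order. Indeed, a period between them would be a multiple of $p$ and a divisor of $q$. The periods therefore fall into successive groups, each consisting of one period or of two incomparable periods, and every period divides all periods of the later groups.

Let $L_{1},\ldots,L_{s}$ be the sets of indices of the variables in these groups, and let $L_{0}$ be the set of indices of the free variables. We call these sets layers and put $R_{l}=L_{l+1}\cup\cdots\cup L_{s}$. For $l\geq1$, let $\omega_{l}$ and $\Omega_{l}$ be the greatest common divisor and the least common multiple of the periods in $L_{l}$. Then $\omega_{l}$ divides all periods in $L_{l}\cup R_{l}$. The number $\Omega_{l}$ is a multiple of all periods in $L_{1},\ldots,L_{l}$ and divides all periods in $R_{l}$. Finally, let
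\[
\kappa=\max\{1,\Omega_{1}/\omega_{1},\ldots,\Omega_{s}/\omega_{s}\}.
\]

We count arithmetic operations, comparisons and integer parts as single operations. Unless other parameters are named, a computation is called \emph{polynomial} if its number of operations is bounded by a polynomial in $n$ and $\log\kappa$. Such a bound does not depend on the real entries of the matrices and vectors.

\subsection{Two auxiliary lemmas}

The first lemma is an elementary proximity statement, in the spirit of those known in integer programming \cite{CGST}.

\begin{lemma}\label{L-prox}
For any $\hat{\bm{x}},\bm{v}\in\R^{n}$ and $\Omega>0$, there is a vector $\bm{y}$ such that, for all $i$ and $j$,
\begin{enumerate}
\item $y_{i}-\hat{x}_{i}\in\Omega\Z$ and $v_{i}\leq y_{i}<v_{i}+n\Omega$;
\item $y_{i}-y_{j}\geq\hat{x}_{i}-\hat{x}_{j}$ or $y_{i}-y_{j}>v_{i}-v_{j}$;
\item $y_{i}-\hat{x}_{i}=y_{j}-\hat{x}_{j}$ whenever $v_{i}-\hat{x}_{i}=v_{j}-\hat{x}_{j}$.
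\end{enumerate}
\end{lemma}
\begin{proof}
Put $\xi_{i}=v_{i}-\hat{x}_{i}$, and renumber so that $\xi_{1}\leq\cdots\leq\xi_{n}$. Let $\zeta_{n}=\lceil\xi_{n}\rceil_{\Omega}$. Define $\zeta_{i+1}-\zeta_{i}$ to be zero if $\xi_{i+1}=\xi_{i}$, and to be the largest multiple of $\Omega$ strictly below $\xi_{i+1}-\xi_{i}$ otherwise. Set $y_{i}=\hat{x}_{i}+\zeta_{i}$. The third claim is then immediate.

The numbers $e_{i}=y_{i}-v_{i}=\zeta_{i}-\xi_{i}$ satisfy $0\leq e_{n}<\Omega$ and $0\leq e_{i}-e_{i+1}\leq\Omega$, which gives the first claim. If $\xi_{i}\geq\xi_{j}$, then $\zeta_{i}\geq\zeta_{j}$, and if $\xi_{i}<\xi_{j}$, then $e_{i}>e_{j}$. These are the two alternatives of the second claim.
\end{proof}

A straight-line program (see \cite{Loh}) is a list of words, each of which is a single letter or is specified as the concatenation of two earlier words. A short program can describe a very long word. The next lemma is a form of the classical Euclidean induction for rotations \cite{Rau}.

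\begin{lemma}\label{L-word}
Let $P\geq1$ and $Q$ be coprime integers. Let $\phi$ map $\{0,\ldots,P-1\}$ to an alphabet and be constant on each of $m$ given intervals that partition this set. Put $\chi(t)=\phi(tQ\bmod P)$. Then an integer $t_{0}$ and a straight-line program for the word $\chi(t_{0})\chi(t_{0}+1)\cdots\chi(t_{0}+P-1)$ can be found in a number of operations polynomial in $m$ and $\log P$.
\end{lemma}
\begin{proof}
We allow the values of $\phi$ to be words already in the program. We construct a residue $y$ together with the word $\phi(y)\phi(y+Q)\cdots\phi(y+(P-1)Q)$, where the arguments are taken modulo $P$. The number $t_{0}$ is then found from $t_{0}Q\equiv y\pmod{P}$.

The case $P=1$ is trivial. Otherwise, let $r=Q\bmod P$. The reflection $y\mapsto P-1-y$ replaces $Q$ by $-Q$, so we may assume that $1\leq r\leq P/2$. For $0\leq y<r$, put
\[
\phi'(y)=\phi(y)\phi(y+r)\phi(y+2r)\cdots,
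\]
where the product continues while the argument is less than $P$. The residue visited next is $(y-P)\bmod r$. Hence the word for the data $(r,-P,\phi')$ that starts at $y$ is also the word for $(P,Q,\phi)$ that starts at $y$.

Let the given intervals be $[\alpha_{h-1},\alpha_{h})$, where $0=\alpha_{0}<\cdots<\alpha_{m}=P$, and let $\phi_{h}$ be the value of $\phi$ on the $h$th interval. Then $\phi'(y)=\phi_{1}^{n_{1}}\cdots\phi_{m}^{n_{m}}$ with
\[
n_{h}=\lceil(\alpha_{h}-y)/r\rceil-\lceil(\alpha_{h-1}-y)/r\rceil.
\]
These exponents change only at the points $y=\alpha_{h}\bmod r$, so $\phi'$ is constant on at most $m+1$ intervals. Each of its values is obtained by repeated squaring with $O(m\log P)$ concatenations. Since $r\leq P/2$, there are at most $\log_{2}P$ such reductions.
\end{proof}

\section{Solution to a linear inequality on grids}\label{S-ineq}

Given a matrix $\bm{S}$ and a vector $\bm{g}$, we look for all solutions of
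\begin{equation}\label{I-main}
\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x},
\qquad
\bm{x}\in\Gamma.
\end{equation}
We first treat an auxiliary integer system, then a single layer, and then the general case.

\subsection{An integer system with variable lags}

Let $\bm{D}=(d_{ij})$ have entries in $\Z\cup\{-\infty\}$. Let $\chi(t)=(\chi_{ij}(t))$ be a sequence as in Lemma~\ref{L-word} whose letters are $n\times n$ matrices of zeros and ones. Consider the system
\begin{equation}\label{I-lag}
v_{i}\geq v_{j}+d_{ij}+\chi_{ij}(v_{j}),
\qquad
i,j=1,\ldots,n,
\end{equation}
in unknowns from $\Z\cup\{-\infty\}$. The right side is read as $-\infty$ if $v_{j}=-\infty$.

\begin{lemma}\label{L-lag}
In a number of operations polynomial in $n$, $m$ and $\log P$, one can decide whether \eqref{I-lag} has a regular solution. If it has, then for any $\bm{u}\in(\Z\cup\{-\infty\})^{n}$ the least solution $\bm{v}\geq\bm{u}$ exists and can be found within the same bound.
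\end{lemma}
\begin{proof}
Call a vector closed if $\bm{D}\bm{v}\leq\bm{v}$. Every solution is closed, so there is no regular solution if $\Tr(\bm{D})>0$. Otherwise, take $\bm{z}=\bm{D}^{\ast}\langle0\rangle$ and pass to the unknowns $v_{i}-z_{i}$. This replaces $d_{ij}$ by $d_{ij}+z_{j}-z_{i}\leq0$. It also shifts the argument in each column of $\chi$, which leaves a sequence of the same form with at most $nm+1$ intervals. We may thus assume that all $d_{ij}\leq0$, so that every constant vector is closed.

For an interval $X$ of integers, let the $X$-system be \eqref{I-lag} with $\chi_{ij}(t)$ replaced by $0$ for $t\notin X$. A solution of the $X$-system solves the $Y$-system for every $Y\subseteq X$. Moreover,
\begin{equation}\label{E-skip}
\text{a closed vector with no component in $X$ solves the $X$-system.}
\end{equation}

Because $\chi_{ij}$ takes only the values $0$ and $1$, the right sides of the $X$-system are nondecreasing in $v_{j}$. Its solutions are therefore closed under component-wise infima. If $X$ is finite, all large constant vectors are solutions, and so there is a least solution $\Psi_{X}(\bm{v})\geq\bm{v}$ for every $\bm{v}$. We say that an index $j$ is settled in a vector if the $n$ inequalities of the $X$-system with this $j$ hold.

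\emph{Step 1: sweeps.} Suppose that either $X$ is finite and is split into two blocks, or $X=\Z$ is split into blocks of length $P$. The first element of any block that is not leftmost is called a cut. A sweep $K$ applies the operators $\Psi_{Y}$ of the blocks $Y$ to a closed vector, from right to left.

By \eqref{E-skip}, a block needs attention only if it contains a component of the current vector. Components never decrease, so the same component cannot lie in a later block. Hence at most $n$ blocks need attention in a sweep. Note also that a sweep which starts below a solution of the $X$-system stays below it.

Let $\bm{w}=K(\bm{v})$. We claim that
\begin{equation}\label{E-cut}
\text{if $j$ is not settled in $\bm{w}$, then $w_{j}$ is a cut and $w_{j}>v_{j}$.}
\end{equation}
If $w_{j}\notin X$, then $j$ is settled, since $\bm{w}$ is closed. Let $w_{j}$ lie in a block $Y$ with first element $a$, and let $\bm{v}'$ be the vector obtained just after $\Psi_{Y}$, so that $\bm{v}\leq\bm{v}'\leq\bm{w}$. If $w_{j}=v'_{j}$, then the inequalities with index $j$ hold in $\bm{v}'$ and hence in $\bm{w}$.

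The equality $w_{j}=v'_{j}$ is clear if $w_{j}=v_{j}$ or if $Y$ is leftmost. It also holds if $w_{j}>a$. Indeed, by \eqref{E-skip}, the vector $\bm{v}'\oplus\langle a\rangle$ solves the systems of all blocks to the left of $Y$, and thus $\bm{w}\leq\bm{v}'\oplus\langle a\rangle$. This proves \eqref{E-cut}.

\emph{Step 2: two blocks.} Let $X$ consist of a left block $X'$ and a right block $X''$, with the cut $b$. Each component can be raised to $b$ only once. By \eqref{E-cut}, one of the first $n+1$ sweeps produces a solution, which later sweeps do not change. Therefore, for closed $\bm{v}$,
\begin{equation}\label{E-slow}
\Psi_{X}(\bm{v})=K^{n+1}(\bm{v}).
\end{equation}

Let $\bm{f}_{j}=\Psi_{X}(b\otimes\bm{d}_{j}^{\ast})$, where $\bm{d}_{j}^{\ast}$ is column $j$ of $\bm{D}^{\ast}$. This is the least solution of the $X$-system whose component $j$ is at least $b$. Once these $n$ vectors are known, a single sweep is enough:
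\begin{equation}\label{E-fast}
\Psi_{X}(\bm{v})=\bm{w}\oplus\bigoplus_{j:\,w_{j}=b}\bm{f}_{j},
\qquad
\bm{w}=\Psi_{X'}(\Psi_{X''}(\bm{v})).
\end{equation}

To verify this, denote the sum on the right by $\bm{y}$. Each of its terms is at most $\Psi_{X}(\bm{v})$, and $\bm{y}\geq\bm{v}$. It remains to show that every $j$ is settled in $\bm{y}$. For this, it suffices to find a term that attains the maximum $y_{j}$ and in which $j$ is settled. If some term $\bm{f}_{k}$ attains the maximum, we take it. If none does, then $y_{j}=w_{j}$. Here $w_{j}\ne b$, since otherwise $\bm{f}_{j}$ would attain the maximum. By \eqref{E-cut}, we can take $\bm{w}$.

\emph{Step 3: evaluation.} Up to a translation of all unknowns, the $X$-system depends only on the word formed by the letters $\chi(t)$, $t\in X$. Take the program from Lemma~\ref{L-word}, and let $\ell$ be the number of its words. For each concatenation in the program, we shall store $\bm{f}_{1},\ldots,\bm{f}_{n}$, measured from the left end of the interval.

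Suppose that these vectors are stored for the word of $X$ and for all earlier words. We evaluate $\Psi_{X}(\bm{v})$ for closed $\bm{v}$ as follows.
\begin{itemize}
\item If no component of $\bm{v}$ lies in $X$, return $\bm{v}$ at once.
\item If $X=\{a\}$, then, while some $j$ with $v_{j}=a$ is not settled, raise every $v_{i}$ to at least $a+d_{ij}+\chi_{ij}(a)$ and multiply the vector by $\bm{D}^{\ast}$. These increases are forced, and each $j$ is treated at most once.
\item Otherwise, apply \eqref{E-fast} recursively.
\end{itemize}

The recursion has depth at most $\ell$. The calls at any one depth concern disjoint intervals and are made from right to left, while the current vector never decreases. A call that does not return at once has a component in its interval, and this component lies in the interval of no later call at that depth. Thus at most $n$ calls at each depth do not return at once, and there are $O(n\ell)$ calls in all.

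The stored vectors are computed in the order of the program by \eqref{E-slow}. For each word, this takes $O(n^{2})$ evaluations for earlier words. The total number of operations is therefore polynomial in $n$ and $\ell$.

\emph{Step 4: the whole line.} Split $\Z$ at the points of $t_{0}+P\Z$. All blocks carry the same word, so a sweep takes at most $n$ evaluations from Step~3. Put $\bm{v}=\bm{D}^{\ast}\bm{u}$.

Suppose that \eqref{I-lag} has a regular solution $\hat{\bm{x}}$. Apply Lemma~\ref{L-prox} with $\Omega=P$ to the components in which $\bm{v}$ is finite, and put $y_{i}=-\infty$ in the others. If $v_{j}$ and $d_{ij}$ are finite, then so is $v_{i}$. In this case, $\chi(y_{j})=\chi(\hat{x}_{j})$, and either $y_{i}-y_{j}\geq\hat{x}_{i}-\hat{x}_{j}$ or $y_{i}-y_{j}\geq v_{i}-v_{j}+1\geq d_{ij}+1$. Hence $\bm{y}$ solves \eqref{I-lag}.

All sweeps that start from $\bm{v}$ stay below $\bm{y}$, and so each component can be raised to at most $n$ different cuts. By \eqref{E-cut}, the vector $K^{n^{2}+1}(\bm{v})$ is a solution, and it is the least one above $\bm{u}$. To decide whether a regular solution exists, we compute this vector for $\bm{u}=\langle0\rangle$ and substitute it into \eqref{I-lag}.
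\end{proof}

\subsection{A single layer}

\begin{lemma}\label{L-layer}
Suppose that all variables belong to one layer, and consider the inequality $\bm{S}\bm{y}\leq\bm{y}$ with $y_{i}\in\Gamma_{i}\cup\{-\infty\}$. A polynomial computation decides whether it has a regular solution. If it has, then for any $\bm{u}$ the least solution $\Phi(\bm{u})\geq\bm{u}$ exists and is found by a polynomial computation.
\end{lemma}
\begin{proof}
For free variables, the condition is $\Tr(\bm{S})\leq0$, and $\Phi(\bm{u})=\bm{S}^{\ast}\bm{u}$. For one period $p$, rounding $\bm{S}$ and $\bm{u}$ up does not change the solutions on the grid. The condition and the operator become
\begin{equation}\label{E-one}
\Tr(\lceil\bm{S}\rceil_{p})\leq0,
\qquad
\Phi(\bm{u})=(\lceil\bm{S}\rceil_{p})^{\ast}\lceil\bm{u}\rceil_{p}.
\end{equation}

Now let the variables indexed by $I$ have period $p$, and those indexed by $J$ have period $q>p$. Write $q/p=Q/P$ in lowest terms, so that $PQ=\kappa$. Put $\bm{E}=\lceil\bm{S}_{II}\rceil_{p}$. If $\Tr(\bm{E})>0$, there is no regular solution. Otherwise, for a given $\bm{y}_{J}$, the least $\bm{y}_{I}\geq\bm{u}_{I}$ that satisfies the rows in $I$ is
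\begin{equation}\label{E-yI}
\bm{y}_{I}=\bm{E}^{\ast}\lceil\bm{u}_{I}\oplus\bm{S}_{IJ}\bm{y}_{J}\rceil_{p}.
\end{equation}

The rows in $J$ bound $\bm{y}_{I}$ from above, so it is enough to test them on \eqref{E-yI}. With $\bm{W}=\bm{S}_{JI}\bm{E}^{\ast}$, the vector $\bm{y}_{J}$ extends to a solution $\bm{y}\geq\bm{u}$ if and only if
\begin{equation}\label{I-yJ}
\bm{y}_{J}\geq\bm{u}_{J}\oplus\bm{W}\lceil\bm{u}_{I}\rceil_{p},
\qquad
\bm{y}_{J}\geq\bm{S}_{JJ}\bm{y}_{J}\oplus\bm{W}\lceil\bm{S}_{IJ}\bm{y}_{J}\rceil_{p}.
\end{equation}
A regular solution of the second inequality satisfies the first for all sufficiently small regular $\bm{u}$, and thus extends to a regular solution $\bm{y}$.

Substitute $y_{j}=qv_{j}$ for $j\in J$. For $i,j\in J$, the second inequality bounds $v_{i}-v_{j}$ from below by $\lceil s_{ij}/q\rceil$ and by the numbers
\[
\left\lceil\frac{w_{ik}+s_{kj}+\varepsilon_{kj}(v_{j})}{q}\right\rceil,
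\qquad
\varepsilon_{kj}(t)=\lceil s_{kj}+qt\rceil_{p}-(s_{kj}+qt),
\]
where $k$ runs over the indices in $I$ for which $w_{ik}$ and $s_{kj}$ are finite.

Since $0\leq\varepsilon_{kj}(t)<p<q$, each such bound equals $d$ or $d+1$, where $d=\lceil(w_{ik}+s_{kj})/q\rceil$. It equals $d+1$ exactly when $\varepsilon_{kj}(t)>qd-w_{ik}-s_{kj}$. Now $\varepsilon_{kj}(t)/p$ is the fractional part of $-s_{kj}/p-tQ/P$. The last condition therefore says that $tQ\bmod P$ lies in a cyclic interval, whose ends are found by taking integer parts.

The maximum of all bounds for the pair $(i,j)$ thus has the form $d_{ij}+\chi_{ij}(v_{j})$, where $\chi_{ij}(t)$ indicates that $tQ\bmod P$ lies in a union of at most $n$ cyclic intervals. We obtain a system \eqref{I-lag} with $m\leq2n^{3}+1$. Lemma~\ref{L-lag} decides whether it has a regular solution and gives the least $\bm{y}_{J}$ in \eqref{I-yJ}. Formula \eqref{E-yI}, which is monotone in $\bm{y}_{J}$, completes the least solution.
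\end{proof}

The solutions in Lemma~\ref{L-layer} are closed under $\oplus$. They are also invariant under the shifts $\bm{y}\mapsto t\otimes\bm{y}$, where $t$ is any common multiple of the periods of the layer, or any real number if the layer is free. For such $t$, it follows that
\begin{equation}\label{E-lin}
\Phi(\bm{u}\oplus\bm{u}')=\Phi(\bm{u})\oplus\Phi(\bm{u}'),
\qquad
\Phi(t\otimes\bm{u})=t\otimes\Phi(\bm{u}).
\end{equation}

\subsection{The general case}

We eliminate the layers from the finest to the coarsest. For single periods, related reductions appear in \cite{LS,PCZG}.

Put $\bm{S}^{(0)}=\bm{S}$. At step $l=0,\ldots,s$, write $L=L_{l}$ and $R=R_{l}$. The matrix $\bm{S}^{(l)}$ is indexed by $L\cup R$. We say that the elimination fails if the inequality $\bm{S}^{(l)}_{LL}\bm{y}\leq\bm{y}$ has no regular solution on the grids of $L$. Otherwise, let $\Phi_{l}$ be its operator from Lemma~\ref{L-layer}, let $\bm{H}_{l}$ be the matrix obtained by applying $\Phi_{l}$ to each column of $\bm{S}^{(l)}_{LR}$, and put
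\begin{equation}\label{E-schur}
\bm{S}^{(l+1)}=\bm{S}^{(l)}_{RR}\oplus\bm{S}^{(l)}_{RL}\bm{H}_{l}.
\end{equation}
Terms with an empty index set are omitted.

If the elimination does not fail, we define $\bm{x}=\bm{S}^{\circledast}(\bm{u})$ for a regular vector $\bm{u}=\bm{u}^{(0)}$ by a forward and a backward substitution:
\begin{equation}\label{E-star}
\begin{aligned}
\bm{u}^{(l+1)}&=\bm{u}^{(l)}_{R}\oplus\bm{S}^{(l)}_{RL}\Phi_{l}(\bm{u}^{(l)}_{L}),
&\qquad l&=0,\ldots,s-1,
\\
\bm{x}_{L}&=\Phi_{l}(\bm{u}^{(l)}_{L})\oplus\bm{H}_{l}\bm{x}_{R},
&\qquad l&=s,\ldots,0.
\end{aligned}
\end{equation}
When all variables are free, $\bm{S}^{\circledast}(\bm{u})=\bm{S}^{\ast}\bm{u}$.

\begin{theorem}\label{T-ineq}
Let the periods be admissible. The elimination and each evaluation of $\bm{S}^{\circledast}$ are polynomial computations, and the following statements are true.
\begin{enumerate}
\item If the elimination fails, then \eqref{I-main} has no solution.
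\item Otherwise, the solutions of \eqref{I-main} are exactly the vectors $\bm{S}^{\circledast}(\bm{u})$ with regular $\bm{u}\geq\bm{g}$, and $\bm{S}^{\circledast}(\bm{u})$ is the least solution above $\bm{u}$.
\item In the latter case, the regular solutions of $\bm{S}^{(l)}\bm{y}\leq\bm{y}$ on the grids of $L_{l}\cup R_{l}$ are exactly the restrictions of the vectors $\bm{x}\in\Gamma$ with $\bm{S}\bm{x}\leq\bm{x}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bound on the number of operations follows from Lemma~\ref{L-layer}.

Consider a step $l$ that does not fail, and the inequality $\bm{S}^{(l)}\bm{x}\oplus\bm{u}^{(l)}\leq\bm{x}$ on the grids of $L\cup R$, with any regular $\bm{u}^{(l)}$. Fix $\bm{x}_{R}$ on its grids. Every component of $\bm{x}_{R}$ is a common multiple of the periods in $L$. By \eqref{E-lin}, the least $\bm{x}_{L}$ that satisfies the rows in $L$ is
\[
\Phi_{l}(\bm{u}^{(l)}_{L}\oplus\bm{S}^{(l)}_{LR}\bm{x}_{R})
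=\Phi_{l}(\bm{u}^{(l)}_{L})\oplus\bm{H}_{l}\bm{x}_{R}.
\]
The rows in $R$ bound $\bm{x}_{L}$ from above. Hence $\bm{x}_{R}$ extends to a solution if and only if these rows hold for the least $\bm{x}_{L}$. After substitution, this condition reads
\[
\bm{S}^{(l+1)}\bm{x}_{R}\oplus\bm{u}^{(l+1)}\leq\bm{x}_{R}.
\]

By \eqref{E-lin}, shifting $\bm{u}^{(l)}$ down makes $\bm{u}^{(l+1)}$ as small as desired. Therefore, the regular grid solutions of $\bm{S}^{(l+1)}\bm{x}_{R}\leq\bm{x}_{R}$ are exactly the restrictions of those of $\bm{S}^{(l)}\bm{x}\leq\bm{x}$. Induction on $l$ gives the third statement. It also gives the first, since a failure at step $l$ means that $\bm{S}^{(l)}\bm{x}\leq\bm{x}$ has no regular grid solution.

Backward induction on $l$ shows that \eqref{E-star} yields the least $\bm{x}\in\Gamma$ with $\bm{S}\bm{x}\oplus\bm{u}\leq\bm{x}$. This vector solves \eqref{I-main} if $\bm{u}\geq\bm{g}$. Conversely, every solution $\bm{x}$ of \eqref{I-main} is obtained from $\bm{u}=\bm{x}$.
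\end{proof}

\section{A constrained optimisation problem}\label{S-opt}

\subsection{A project scheduling problem}

In the scheduling model of \cite{K13}, activity $i$ starts at time $x_{i}$ and finishes at time $\max_{j}(a_{ij}+x_{j})$. The largest flow time is then $\bm{x}^{-}\bm{A}\bm{x}$. Minimum lags between starts and earliest start dates give the constraints $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}$.

Suppose, in addition, that some activities can start only at recurring moments. With time measured in hours, these might be every hour, the beginning of an 8-hour or a 12-hour shift, the beginning of a day, a delivery every five days, or a weekly departure. The periods $1,8,12,24,120,168$ do not form a divisibility chain. They are admissible, with the incomparable pairs $\{8,12\}$ and $\{120,168\}$.

\subsection{A general representation}

Given matrices $\bm{A}$ and $\bm{C}$ of order $n$, a vector $\bm{g}$, and the periods, the problem is to
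\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x},\quad\bm{x}\in\Gamma.
\end{aligned}
\end{equation}

For admissible periods, Theorem~\ref{T-ineq} decides whether the constraints are consistent. Suppose that they are. Pad the matrices $\bm{C}^{(l)}$ given by \eqref{E-schur} with $-\infty$ to order $n$, and put
\[
\bm{B}=\bm{C}^{(0)}\oplus\cdots\oplus\bm{C}^{(s)},
\qquad
\bm{T}_{k}=\bm{B}^{\ast}(\bm{A}\bm{B}^{\ast})^{k}.
\]
By the third statement of Theorem~\ref{T-ineq}, the inequalities $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{B}\bm{x}\leq\bm{x}$ are equivalent on $\Gamma$. In particular, $\Tr(\bm{B})\leq0$.

Let $\mu=\mu(\bm{A},\bm{B})$. For $l=1,\ldots,s$, define the set of candidate values
\[
\Sigma_{l}=\{\mu\}\cup
\left\{\frac{(\bm{T}_{k})_{ij}+t\omega_{l}}{k}\ :\ 1\leq k<n,\ \ (\bm{T}_{k})_{ij}>-\infty,\ \ t\in\Z\right\}.
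\]

Let $\Gamma^{(l)}$ be obtained from $\Gamma$ by making the variables in $L_{1},\ldots,L_{l-1}$ free, so that $\Gamma^{(1)}=\Gamma$ and $\Gamma^{(s+1)}=\R^{n}$. A number $\tau$ is called $l$-feasible if the inequality $((-\tau)\otimes\bm{A}\oplus\bm{B})\bm{x}\leq\bm{x}$ has a solution in $\Gamma^{(l)}$. Theorem~\ref{T-ineq} provides a polynomial test for this property.

\subsection{The main result}

\begin{theorem}\label{T-main}
Let $\bm{A}$ have a finite spectral radius, let the periods be admissible, and let the constraints in \eqref{P-main} be consistent. Put $\theta_{s+1}=\mu$. For $l=s,\ldots,1$, let $\theta_{l}$ be the least $l$-feasible number in the finite set
\begin{equation}\label{E-cand}
\Sigma_{l}\cap[\theta_{l+1},\ \theta_{l+1}+n\Omega_{l}].
\end{equation}

Then these numbers exist, the minimum in \eqref{P-main} is $\theta=\theta_{1}$, and all solutions are given by
\begin{equation}\label{E-sol}
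\bm{x}=((-\theta)\otimes\bm{A}\oplus\bm{C})^{\circledast}(\bm{u}),
\qquad
\bm{u}\geq\bm{g},\quad\bm{u}\text{ regular}.
\end{equation}
The value $\theta$, and the solution for any given $\bm{u}$, are found in a number of operations polynomial in $n$ and $\log\kappa$. For rational data, the running time is polynomial in the binary length of the input.
\end{theorem}
\begin{proof}
Write $\bm{S}_{\tau}=(-\tau)\otimes\bm{A}\oplus\bm{B}$. For regular $\bm{x}$, the inequality $\bm{x}^{-}\bm{A}\bm{x}\leq\tau$ is equivalent to $(-\tau)\otimes\bm{A}\bm{x}\leq\bm{x}$. Thus $\tau$ is $l$-feasible if and only if some $\bm{x}\in\Gamma^{(l)}$ with $\bm{B}\bm{x}\leq\bm{x}$ has objective value at most $\tau$.

We prove by downward induction that $\theta_{l}$ is the least of all $l$-feasible real numbers. For $l=s+1$, this is Theorem~\ref{T-K}. Let $l\leq s$. Since $\Gamma^{(l)}\subseteq\Gamma^{(l+1)}$, every $l$-feasible number is at least $\theta_{l+1}\geq\mu$.

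First, we show that $\theta_{l+1}+n\Omega_{l}$ is $l$-feasible. Take $\bm{v}\in\Gamma^{(l+1)}$ with $\bm{B}\bm{v}\leq\bm{v}$ and objective value $\theta_{l+1}$. By Theorem~\ref{T-ineq}, there is $\hat{\bm{x}}\in\Gamma$ with $\bm{B}\hat{\bm{x}}\leq\hat{\bm{x}}$ that agrees with $\bm{v}$ on $R_{l}$. For $l<s$, this uses $\bm{B}\geq\bm{C}^{(l+1)}$, and for $l=s$ it is just consistency.

Let $\bm{y}$ be given by Lemma~\ref{L-prox} with $\Omega=\Omega_{l}$. By the first claim of that lemma, its objective value is at most $\theta_{l+1}+n\Omega_{l}$. By the second claim, $\bm{B}\bm{y}\leq\bm{y}$. By the third, the differences $y_{i}-\hat{x}_{i}$, $i\in R_{l}$, are all equal to one multiple of $\Omega_{l}$. Subtracting this multiple from all components of $\bm{y}$ changes neither the objective value nor the inequality. The resulting vector agrees with $\hat{\bm{x}}$ on $R_{l}$ and differs from it by multiples of $\Omega_{l}$ elsewhere. It therefore lies in $\Gamma\subseteq\Gamma^{(l)}$, as required.

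Next, we show that for every $l$-feasible $\tau$ there is an $l$-feasible $\sigma\leq\tau$ in $\Sigma_{l}$. For any $\sigma\geq\mu$, we have $\Tr(\bm{S}_{\sigma})\leq0$ and
\begin{equation}\label{E-exp}
\bm{S}_{\sigma}^{\ast}=\bigoplus_{k=0}^{n-1}(-k\sigma)\otimes\bm{T}_{k}.
\end{equation}
Indeed, expanding the powers in $\bm{S}_{\sigma}^{\ast}$ shows that the left side does not exceed the right. The right side is bounded by a sum of powers of $\bm{S}_{\sigma}$, and hence by $\bm{S}_{\sigma}^{\ast}$.

Take $\bm{x}\in\Gamma^{(l)}$ with $\bm{S}_{\tau}\bm{x}\leq\bm{x}$. Put $U=L_{l}\cup R_{l}$ and
\[
\sigma=\max\left\{\mu,\ \max_{1\leq k<n}\ \max_{i,j\in U}\frac{(\bm{T}_{k})_{ij}+x_{j}-x_{i}}{k}\right\}.
\]
Since $x_{j}-x_{i}\in\omega_{l}\Z$ for $i,j\in U$, we have $\sigma\in\Sigma_{l}$. From $\bm{S}_{\tau}^{\ast}\bm{x}\leq\bm{x}$ and \eqref{E-exp}, we get $\sigma\leq\tau$.

By \eqref{E-exp}, the choice of $\sigma$, and $\bm{B}^{\ast}\bm{x}\leq\bm{x}$, we also have $(\bm{S}_{\sigma}^{\ast})_{UU}\bm{x}_{U}\leq\bm{x}_{U}$. Let $\bm{u}$ agree with $\bm{x}$ on $U$ and have sufficiently small finite components elsewhere. Then $\bm{x}'=\bm{S}_{\sigma}^{\ast}\bm{u}$ agrees with $\bm{x}$ on $U$, so it lies in $\Gamma^{(l)}$, and it satisfies $\bm{S}_{\sigma}\bm{x}'\leq\bm{x}'$. Hence $\sigma$ is $l$-feasible.

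The two facts show that the finite set \eqref{E-cand} contains an $l$-feasible number, and that the least such number is the least of all $l$-feasible numbers. This completes the induction.

The bound $\bm{g}$ does not affect the minimum, because a large common multiple of the periods can be added to all components. The minimum is thus $\theta_{1}$. The optimal vectors are the solutions of \eqref{I-main} with $\bm{S}=(-\theta)\otimes\bm{A}\oplus\bm{C}$, and Theorem~\ref{T-ineq} gives \eqref{E-sol}.

It remains to count the operations. By \eqref{E-exp} and Theorem~\ref{T-K}, only $\mu$ needs comment among the initial data. It equals $\max_{1\leq k\leq n}(\tr(\bm{A}\bm{B}^{\ast})^{k})/k$. Indeed, this number is at least every term in Theorem~\ref{T-K}, and it is at most $\mu$ since $(-k\mu)\otimes(\bm{A}\bm{B}^{\ast})^{k}\leq\bm{S}_{\mu}^{\ast}$. So $\mu$ and the matrices $\bm{T}_{k}$ are found by a polynomial computation.

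Apart from $\mu$, the set \eqref{E-cand} consists of fewer than $n^{3}$ arithmetic progressions, each with at most $n^{2}\kappa+1$ terms. As $l$-feasibility is monotone in $\tau$, bisection in each progression finds $\theta_{l}$ with $O(n^{3}\log(2n\kappa))$ tests in total.

For rational data, the matrices and vectors in one elimination have a common denominator of polynomial length. By Lemma~\ref{L-prox}, the finite components of $\Phi_{l}(\bm{u})$ exceed those of $(\bm{S}^{(l)}_{LL})^{\ast}\bm{u}$ by less than $n\Omega_{l}$. Each of the at most $n+1$ steps therefore multiplies a common bound on the entries and on $\Omega_{s}$ by $O(n)$. Thus all numbers have polynomial length.
\end{proof}

If $\bm{g}$ is regular, the choice $\bm{u}=\bm{g}$ gives the earliest optimal schedule.

\subsection{Particular cases}

If all variables are free, then $s=0$, $\bm{B}=\bm{C}$ and $\theta=\mu(\bm{A},\bm{C})$. The operator in \eqref{E-sol} is the Kleene star, and Theorem~\ref{T-main} becomes Theorem~\ref{T-K}.

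If no two periods are incomparable, then $\kappa=1$, and we obtain the next statement. It includes the mixed-integer problem with real data.

\begin{corollary}
Under the conditions of Theorem~\ref{T-main}, let the periods form a divisibility chain. Then, for $l\geq1$, the tests in the elimination and the operators $\Phi_{l}$ are given by \eqref{E-one}. Problem \eqref{P-main} is solved in a number of operations polynomial in $n$ alone.
\end{corollary}

The theorem also covers upper bounds, the objective function \eqref{E-ext}, and calendars with recurring breaks. By a break, we mean a condition $x_{i}\notin(\alpha,\beta)+\delta\Z$, where $0<\beta-\alpha\leq\delta$. A variable may have several breaks, with different periods $\delta$.

\begin{corollary}\label{C-ext}
Let $\bm{A}$ have a finite spectral radius, and let $\bm{q}$ and $\bm{h}$ be regular. Consider the minimisation of \eqref{E-ext} subject to $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$, $\bm{x}\in\Gamma$, and $b$ breaks. If all periods involved form an admissible set, then the problem reduces to an instance of \eqref{P-main} with admissible periods and $n+b+1$ variables. Its consistency, minimum and solutions are given by Theorems~\ref{T-ineq} and~\ref{T-main}.
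\end{corollary}
\begin{proof}
A break is respected if and only if $\beta\leq x_{i}-y\leq\alpha+\delta$ for some $y\in\delta\Z$. We add one such variable $y$ for each break.

We also add a variable $x_{0}$ whose period is the least common multiple of all periods, or $1$ if there are none. This period is comparable with every other one. Border the matrices by
\[
a_{i0}=p_{i},\qquad a_{0j}=-q_{j},\qquad a_{00}=r,\qquad c_{i0}=g_{i},\qquad c_{0j}=-h_{j},
\]
and let the remaining new entries be $-\infty$.

The resulting problem, taken without lower bounds, is invariant under the subtraction of $x_{0}$ from all variables. For $x_{0}=0$, it is the given problem. Hence the minima coincide, and the required solutions are the vectors $(x_{i}-x_{0})_{i=1}^{n}$ formed from \eqref{E-sol}.
\end{proof}

\subsection{Sharpness of the condition on the periods}

A set of periods that is not admissible contains a period incomparable with two others. Those two are either comparable or not, which gives two patterns:
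\begin{enumerate}
\item[(a)] three periods with exactly one comparable pair;
\item[(b)] three pairwise incomparable periods.
\end{enumerate}

\begin{theorem}\label{T-hard}
For each of the patterns \textup{(a)} and \textup{(b)}, it is NP-hard to decide whether the minimum in \eqref{P-main} is at most $0$, for instances with three integer periods that form this pattern. This holds even without the constraints $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$.
\end{theorem}
\begin{proof}
We use the NP-complete problem of simultaneous incongruences (\cite{SM}, \cite[Problem AN2]{GJ}). Given integers $a_{j}$ and $r_{j}\geq2$ for $j=1,\ldots,m$, it asks whether some integer $t$ satisfies $t\not\equiv a_{j}\pmod{r_{j}}$ for all $j$. We encode all the moduli in the continued fraction of one ratio of periods.

Let $N=r_{1}\cdots r_{m}$. Starting from $p_{-1}=q_{0}=1$ and $p_{0}=q_{-1}=0$, define
\[
p_{k}=b_{k}p_{k-1}+p_{k-2},
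\qquad
q_{k}=b_{k}q_{k-1}+q_{k-2},
\qquad
k=1,\ldots,2m+1.
\]
For even $k$, take $b_{k}=4N$, so that $q_{k}\equiv1\pmod{N}$. For odd $k$, we then have $q_{k}\equiv b_{k}+q_{k-2}\pmod{N}$, and we choose $b_{k}\in\{1,\ldots,N\}$ so that
\[
q_{2j-1}\equiv N/r_{j}\pmod{N}\quad(j=1,\ldots,m),
\qquad
q_{2m+1}\equiv0\pmod{N}.
\]

Put $P=p_{2m+1}$ and $Q=q_{2m+1}$. Both numbers exceed $1$. By the standard properties of convergents, $p_{k}$ and $q_{k}$ are coprime for every $k$, and
\begin{equation}\label{I-conv}
|q_{k}P/Q-p_{k}|\leq1/q_{k+1}<1/(4Nq_{k}),
\qquad
k=1,3,\ldots,2m-1.
\end{equation}
By the Chinese remainder theorem, there is an integer $M$ with
\[
PQ<M\leq2PQ,
\qquad
M\equiv1\pmod{P},
\qquad
MP\equiv Q/N\pmod{Q}.
\]
All these numbers are computed in polynomial time.

Introduce variables $x\in MP\Z$, $y_{j}\in P\Z$ and $z_{j}\in Q\Z$. For each $j$, with $k=2j-1$, impose the conditions
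\begin{equation}\label{I-gadget}
0\leq y_{j}-x\leq(q_{k}-1)P,
\qquad
a_{j}+\frac12\leq\frac{r_{j}q_{k}}{Q}(y_{j}-z_{j})\leq a_{j}+r_{j}-\frac12.
\end{equation}

Write $x=MPt$, $y_{j}=x+Pe$ and $z_{j}=Qv$, with integers $t$, $e$ and $v$. The first condition says that $0\leq e<q_{k}$. Furthermore,
\[
\frac{q_{k}}{Q}(y_{j}-z_{j})
=\frac{q_{k}MP}{Q}\,t+(ep_{k}-vq_{k})+e\left(\frac{q_{k}P}{Q}-p_{k}\right).
\]
Since $MP/Q\in1/N+\Z$ and $q_{k}/N\in1/r_{j}+\Z$, the first term belongs to $t/r_{j}+\Z$. The second term takes every integer value as $e$ and $v$ vary. By \eqref{I-conv}, the third term is less than $1/(4r_{j})$ in absolute value.

Hence the middle expression in the second condition of \eqref{I-gadget} lies within $1/4$ of an integer congruent to $t$ modulo $r_{j}$, and every such integer occurs. For a given $t$, the conditions with index $j$ can therefore be met if and only if $t$ is congruent to one of $a_{j}+1,\ldots,a_{j}+r_{j}-1$, that is, $t\not\equiv a_{j}\pmod{r_{j}}$.

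The conditions \eqref{I-gadget} are rational bounds on differences of variables. Together, they can be written as $\bm{A}\bm{x}\leq\bm{x}$, or $\bm{x}^{-}\bm{A}\bm{x}\leq0$. The bounds are two-sided, so $\bm{A}$ has a finite spectral radius.

The periods $P$, $MP$ and $Q$ form pattern (a), because $P$ and $Q$ are coprime, $MP>Q$, and $Q$ does not divide $MP$. For pattern (b), give $x$ the period $M$, and add a variable $x'\in P\Z$ with the condition $x'=x$. As $M$ and $P$ are coprime, this again forces $x\in MP\Z$. The periods $M$, $P$ and $Q$ are pairwise incomparable, since $M$ is the largest and neither $P$ nor $Q$ divides it.
\end{proof}

Consider conditions on the periods that are stated in terms of their divisibility order and are inherited by subsets. Unless $\mathrm{P}=\mathrm{NP}$, admissibility is the weakest such condition under which \eqref{P-main} can be solved in polynomial time.

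\subsection{Illustrative examples}

We take the data of the first example in \cite{K13}:
\[
\bm{A}=\begin{pmatrix}0&-2\\-7&-3\end{pmatrix},
\qquad
\bm{C}=\begin{pmatrix}0&-10\\4&-3\end{pmatrix},
\qquad
\bm{g}=\begin{pmatrix}-9\\6\end{pmatrix}.
\]
The inequality $\bm{C}\bm{x}\leq\bm{x}$ means that $4\leq x_{2}-x_{1}\leq10$, and on this strip the objective function equals $x_{2}-x_{1}-2$. For free variables, the minimum is $2$, and the earliest optimal schedule is $(2,6)^{T}$.

\subsubsection{Comparable periods}

Let $x_{1}\in3\Z$ and $x_{2}\in6\Z$. Then $\bm{B}=\bm{C}$ and $\theta_{3}=\theta_{2}=2$. For $2\leq\tau\leq8$, the elimination of $x_{1}$ leaves the condition $4+\lceil-2-\tau\rceil_{3}\leq0$. Hence
\[
\theta=4,
\qquad
(-\theta)\otimes\bm{A}\oplus\bm{C}=\begin{pmatrix}0&-6\\4&-3\end{pmatrix}.
\]
Formulas \eqref{E-star} give
\[
x_{2}=\lceil\max(u_{2},4+\lceil u_{1}\rceil_{3})\rceil_{6},
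\qquad
x_{1}=x_{2}-6.
\]
The solutions are the vectors $(6t,6t+6)^{T}$ with $t=0,1,2,\ldots$

\subsubsection{Incomparable periods}

Let $x_{1}\in6\Z$ and $x_{2}\in9\Z$. The difference $x_{2}-x_{1}$ is a multiple of $3$, so the minimum is at least $4$. At the value $4$, the substitution $x_{2}=9v$ in Lemma~\ref{L-layer} leaves the inequality $9v\geq4+\lceil9v-6\rceil_{6}$. It has the form $v\geq v+\chi(v)$, where $\chi(v)=1$ for odd $v$ and $\chi(v)=0$ for even $v$. Hence $\theta=4$ and
\[
x_{2}=\lceil\max(u_{2},4+\lceil u_{1}\rceil_{6})\rceil_{18},
\qquad
x_{1}=x_{2}-6.
\]
The solutions are the vectors $(18t+12,18t+18)^{T}$ with $t=0,1,2,\ldots$

\section{Conclusions}

We have extended the complete solution in \cite{K13} to problems whose variables may lie on different grids. For admissible periods, the minimum and a parametrisation of all solutions are computed in polynomial time, and the same is true with upper bounds, the extended objective function and calendars. Both minimal violations of admissibility make the problem NP-hard. In particular, any two periods are tractable, whereas three periods in general are not, unless $\mathrm{P}=\mathrm{NP}$.

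The results are stated for the real max-plus semifield, and so apply to its isomorphic copies. We have not treated abstract semifields, in which rounding to a grid need not exist. In the presence of grids, the minimum is given by a finite recursion rather than by a single trace formula.

Further work could reduce the degrees of the polynomial bounds, which we have not tried to optimise. Another question is how grids can be combined with two-sided constraints.

\end{document}
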